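# Dual Policy Iteration Needs at Most $N-1$ Safety Updates, and This Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual policy iteration solves constrained zero-sum Markov games by improving a safety policy and a task policy side by side. Li, Hu, Wang, Yang and Li showed that it converges on finite deterministic games when the safety discount factor $\gamma_h$ is close enough to one. They give neither a rate nor a threshold, and the general polynomial bounds for policy iteration diverge as $\gamma_h\to1$. We prove that on a game with $N$ states the safety policy is exactly optimal after at most $N-1$ updates, for every $\gamma_h$, every number of actions and every tie-breaking rule. No algorithm that receives the same safety evaluations can guarantee fewer, even with randomization. We also give an explicit threshold for $\gamma_h$, sharp up to replacing $N$ by $N-1$, and show that rescaling the constraint function meets it for any $\gamma_h$. Above the threshold, every task policy is safe on its certified set. The maximal robust invariant set is found after at most one more evaluation than there are states outside it, and the task value then converges geometrically. The results allow stochastic transitions. They extend to totally bounded metric spaces, with a covering number in place of $N$ and an arbitrarily small robustness margin.

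## 1 Introduction

Reinforcement learning (RL) for physical systems has to earn rewards and respect state constraints in the presence of disturbances. Li et al. model this problem as a constrained zero-sum Markov game and solve it by dual policy iteration [1]. A safety policy identifies the states from which the constraint can be kept forever. A task policy pursues rewards on those states and limits the violation elsewhere. Their main theorem [1, Theorem 4] asserts that both policies converge to optimal ones.

Convergence results of this kind in safe RL rest on discounting. Fisac et al. introduce the discounted safety operator on which dual policy iteration is built [2]. Yang et al. prove geometric convergence of feasible policy iteration, a related scheme without an adversary [3]. Rao et al. prove asymptotic convergence of a two-timescale method for a joint safety and reward operator [4]. Discounting also has a cost. Theiler and Kantaros show that a fixed contractive backup which assigns positive safety margins must, on some system, certify states that fail later [5]. The safety discount factor $\gamma_h$ therefore has to be close to one.

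The complexity theory of policy iteration says little in this regime. Ye [6] and Hansen et al. [7] prove strongly polynomial bounds for a fixed discount factor, and Asadi et al. do so for a class of robust Markov decision processes [8]. Akian and Gaubert treat general monotone contractions [9]. For $N$ states and action set $\mathcal U$, their theorem bounds the number of safety updates by
$$O\!\left(\frac{N|\mathcal U|}{1-\gamma_h}\log\frac1{1-\gamma_h}\right),$$
which is the best polynomial bound for exact termination that we know of. Such bounds cannot be made independent of the discount factor in general. Friedmann gives exponential examples for games [10], and Zhong and Ye rule out a polynomial bound even for deterministic Markov decision processes [11].

With direct access to the transition graph, other algorithms solve safety games quickly. The closest to our work is due to Schmalz and Jain, whose variant of policy iteration decides Boolean safety within $N$ passes [12]. It acts greedily on an accumulated table of states proved unsafe, rather than on the value of the current policy. Its analysis does not cover dual policy iteration or real-valued safety margins.

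We determine the exact worst-case number of safety updates and use it to make the convergence theorem quantitative. There are three contributions.

- The safety iteration of [1], unchanged, terminates within $N-1$ updates for every $\gamma_h$ (Theorem 1). The proof settles optimal values in increasing order. That idea comes from Dijkstra's algorithm and its generalization by Knuth [13]. The new point is that each greedy update settles a further value without knowing the order.
- We replace the assumption that $\gamma_h$ is close to one by an explicit condition, which can always be enforced by rescaling. Under it we prove safety of all iterates, exact identification of the maximal robust invariant set in finite time, and a rate for the task value (Theorem 2). The result extends to continuous state spaces (Theorem 3), where the original scheme can fail for every $\gamma_h$.
- We prove that $N-1$ evaluations are necessary for every algorithm, deterministic or randomized, that receives the safety table used by dual policy iteration (Theorem 4). We also show that the discount condition is nearly necessary (Proposition 4).

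## 2 Background

### 2.1 Safe RL

A game is a tuple $\mathcal M=(\mathcal X,\mathcal U,\mathcal A,p,F,r,h,\gamma)$. The state space $\mathcal X$ is any nonempty set. The action sets $\mathcal U$ of the protagonist and $\mathcal A$ of the adversary are finite. Each transition law $p(\cdot\mid x,u,a)$ has finite support, so no measurability assumptions are needed. The reward $r(x,u,a)$ and the constraint function $h(x)$ are bounded, and $\gamma\in(0,1)$.

The set $F(x,u)\subseteq\mathcal X$ contains the support of $p(\cdot\mid x,u,a)$ for every $a$. The constraint $h\ge0$ must be kept against all successors in $F(x,u)$. The setting of [1] is the case of finite $\mathcal X$, deterministic dynamics $f$, and $F(x,u)=\{f(x,u,a):a\in\mathcal A\}$.

We write $s\wedge t=\min\{s,t\}$ and, for a bounded function $V$,
$$MV(x,u)=\inf_{y\in F(x,u)}V(y).$$

Let $\pi:\mathcal X\to\Delta(\mathcal U)$ be a policy. A *$\pi$-path* is a sequence with $x_{t+1}\in F(x_t,u_t)$ and $\pi(u_t\mid x_t)>0$. The undiscounted safety value $W^\pi(x)$ is the infimum of $h(x_t)$ over all $t\ge0$ and all $\pi$-paths from $x$. Put $W^*=\sup_\pi W^\pi$ and
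$$w^\pi(x,u)=h(x)\wedge MW^\pi(x,u),\qquad w^*(x,u)=h(x)\wedge MW^*(x,u).$$
The letter $\sigma$ always denotes a deterministic policy. It satisfies $W^\sigma(x)=w^\sigma(x,\sigma(x))$.

Whenever $\pi(u\mid x)>0$ we have $W^\pi(x)\le w^*(x,u)$, so $W^*\le\max_u w^*$. If $\sigma(x)$ maximizes $w^*(x,\cdot)$ at every $x$, then $W^*$ never decreases along $\sigma$-paths. Since $h\ge W^*$, this gives $W^\sigma=W^*$. Thus $W^*$ is attained by a deterministic policy, and
$$W^*(x)=\max_u w^*(x,u).\tag{1}$$

The *maximal robust invariant set* and the *admissible actions* are
$$S^*=\{x:W^*(x)\ge0\},\qquad U^*(x)=\{u:w^*(x,u)\ge0\}.$$
By (1), $U^*(x)$ is nonempty exactly when $x\in S^*$, and $u\in U^*(x)$ implies $F(x,u)\subseteq S^*$. As in [1], we assume $S^*\ne\emptyset$.

### 2.2 Robust RL

For bounded $V$, let $Q_V(x,u,a)=r(x,u,a)+\gamma\sum_y p(y\mid x,u,a)V(y)$. For $\nu\in\Delta(\mathcal U)$, let $J_x(\nu,V)$ be one of
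$$\min_a\sum_u\nu(u)Q_V(x,u,a)\qquad\text{or}\qquad\sum_u\nu(u)\min_a Q_V(x,u,a).\tag{2}$$
The first describes simultaneous moves. The second describes an adversary who observes $u$. We fix either one, and all results hold for both.

The operator $T^\pi V(x)=J_x(\pi(\cdot\mid x),V)$ is a monotone $\gamma$-contraction in the supremum norm. Its fixed point $V^\pi$ is the worst-case return of $\pi$.

We repeatedly use the following comparison principle. If $T$ is a monotone contraction with fixed point $\bar V$, then
$$G\le TG\quad\Longrightarrow\quad G\le TG\le\bar V,\tag{3}$$
because the iterates $T^jG$ increase to $\bar V$.

## 3 Finite-Time Analysis of Dual Policy Iteration

We first bound the number of safety updates and relate discounted safety values to undiscounted ones. We then state the constrained problem and prove the main theorem.

### 3.1 Safety Value Function

**Definition 1** (safety operators [1], [2]). Fix $\gamma_h\in(0,1)$ and let
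$$\phi_x(t)=(1-\gamma_h)h(x)+\gamma_h\bigl(h(x)\wedge t\bigr).$$
The safety operators are
$$T_h^\sigma V(x)=\phi_x\bigl(MV(x,\sigma(x))\bigr),\qquad T_hV(x)=\max_u\phi_x\bigl(MV(x,u)\bigr).$$
They are monotone $\gamma_h$-contractions, with fixed points $V_h^\sigma$ and $V_h^*$. A policy $\sigma$ is *greedy for $V$* if $T_h^\sigma V=T_hV$. The *safety table* of $\sigma$ is
$$q^\sigma(x,u)=\phi_x\bigl(MV_h^\sigma(x,u)\bigr).$$

In the notation of [1], $Q_h^\sigma(x,u,a)=\phi_x(V_h^\sigma(f(x,u,a)))$ and $q^\sigma=\min_aQ_h^\sigma$.

The function $\phi_x$ is strictly increasing up to $h(x)$ and constant afterwards. Moreover,
$$h(x)\wedge t\le\phi_x(t)\le h(x),\qquad\text{and}\qquad\phi_x(t)>t\ \text{ if }t<h(x).\tag{4}$$

By (3), $V_h^\sigma\le V_h^*$, with equality when $\sigma$ is greedy for $V_h^*$. A *safety update* replaces $\sigma_k$ by any policy $\sigma_{k+1}$ that is greedy for $V_h^{\sigma_k}$. Again by (3), $V_h^{\sigma_k}\le V_h^{\sigma_{k+1}}$.

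The next definition lets one proof cover both finite and continuous state spaces.

**Definition 2** (cells). A game *has $N$ cells* if $\mathcal X$ is partitioned into $N$ nonempty sets, called cells, such that $h$ is constant on each cell and every $F(x,u)$ is a union of cells.

Every game with $N$ states has $N$ cells, namely the singletons. Throughout Section 3 the game has $N$ cells. We write $\hat V(x)$ for the infimum of $V$ over the cell of $x$. Then $\hat V$ takes at most $N$ values, and $MV=M\hat V$.

**Theorem 1** (discount-free termination). *Let $\lambda_0<\dots<\lambda_{L-1}$ be the distinct values of $\hat V_h^*$, so that $L\le N$. For any $\gamma_h\in(0,1)$, any $\sigma_0$ and any sequence of safety updates,*
$$V_h^{\sigma_k}(x)\ge V_h^*(x)\wedge\phi_x(\lambda_i)\qquad\text{for all }x,\quad 0\le i\le L-1,\quad k\ge i.\tag{5}$$
*In particular, $V_h^{\sigma_k}=V_h^*$ for all $k\ge L-1$.*

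*Proof.* Write $V_k=V_h^{\sigma_k}$. Since $V_k$ is nondecreasing in $k$, it suffices to prove (5) for $i=k$. We use induction.

Let $h_{\min}$ be the least value of $h$. By (4), $\phi_x(h_{\min})\ge h_{\min}$. Applying (3) to the constant function $h_{\min}$ gives $V_0(x)\ge\phi_x(h_{\min})$. Hence $h_{\min}\le V_h^*\le h$, so $\lambda_0=h_{\min}$. This proves the case $k=0$.

Suppose (5) holds for $i=k<L-1$. The function $\phi_x$ depends only on the cell of $x$, so taking infima over cells gives
$$\hat V_h^*(x)\wedge\phi_x(\lambda_k)\le\hat V_k(x)\le\hat V_h^*(x)\le h(x).$$
There are two kinds of states.

- If $\hat V_h^*(x)\le\lambda_k$, then $\phi_x(\lambda_k)\ge h(x)\wedge\lambda_k\ge\hat V_h^*(x)$. Hence $\hat V_k(x)=\hat V_h^*(x)$.
- If $\hat V_h^*(x)\ge\lambda_{k+1}$, then $h(x)>\lambda_k$, so $\phi_x(\lambda_k)>\lambda_k$. Hence $\hat V_k(x)>\lambda_k$.

Define $g(t)=t$ for $t\le\lambda_k$ and $g(t)=\lambda_{k+1}$ for $t>\lambda_k$. The two cases show that
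$$G:=\hat V_h^*\wedge\lambda_{k+1}=g\circ\hat V_k.$$
Since $g$ is nondecreasing and $\hat V_k$ takes finitely many values, $MG=g\circ MV_k$.

We claim that $\sigma_{k+1}$ is also greedy for $G$. Fix $x$, and put $u=\sigma_{k+1}(x)$ and $t=MV_k(x,u)$.

- Suppose $t<h(x)$. Then $\phi_x(t')>\phi_x(t)$ for every $t'>t$. As $u$ is greedy for $V_k$, it maximizes $MV_k(x,\cdot)$. It therefore maximizes $MG(x,\cdot)$ and $\phi_x(MG(x,\cdot))$.
- Suppose $t\ge h(x)$. Then $MG(x,u)=g(t)\ge h(x)\wedge\lambda_{k+1}$, so $\phi_x(MG(x,u))\ge\phi_x(\lambda_{k+1})$. No action does better, because $G\le\lambda_{k+1}$.

This proves the claim. Consequently,
$$T_h^{\sigma_{k+1}}G(x)=\max_u\phi_x\bigl(MV_h^*(x,u)\wedge\lambda_{k+1}\bigr)=V_h^*(x)\wedge\phi_x(\lambda_{k+1}).$$
By (4) and $V_h^*\le h$, the right side is at least $V_h^*(x)\wedge\lambda_{k+1}\ge G(x)$. Now (3) gives $V_{k+1}\ge T_h^{\sigma_{k+1}}G$, which is (5) for $k+1$.

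Finally, $MV_h^*\le\lambda_{L-1}$ implies $V_h^*(x)\le\phi_x(\lambda_{L-1})$. So (5) with $i=L-1$ gives $V_k=V_h^*$. ∎

**Remark 1.** The cost of an evaluation is also independent of $\gamma_h$, since $(T_h^\sigma)^Nh=V_h^\sigma$. To see this, note that $V_h^\sigma$ takes finitely many values. If $V_h^\sigma(x)<h(x)$, then a minimizer of $V_h^\sigma$ on $F(x,\sigma(x))$ has strictly smaller value by (4), and it is minimal in its own cell. Following such minimizers for at most $N$ steps leads to a state where $V_h^\sigma=h$. The iterates from $h$ decrease and stay above $V_h^\sigma$, and backing up along this path shows equality after $N$ steps.

Optimality for the discounted operator does not by itself give safety. Let
$$H=\max h,\qquad C=\{h(x)\wedge0:x\in\mathcal X\}.$$
The set $C$ is finite. Since $S^*\ne\emptyset$, we have $H\ge0$ and $0\in C$.

**Definition 3** (discount condition). The discount condition is
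$$\gamma_h^N\,(H-c)>H-c'\qquad\text{for all consecutive elements }c<c'\text{ of }C.\tag{6}$$

Condition (6) holds for all $\gamma_h$ near one. If $-\delta$ is the only negative value of $h$, it reads $\gamma_h^N>H/(H+\delta)$.

**Proposition 1** (exactness of discounted values). *Assume (6). For every $\sigma$, $x$, $u$ and $c\in C$,*
$$q^\sigma(x,u)\ge c\iff w^\sigma(x,u)\ge c.\tag{7}$$
*The same equivalence holds between $V_h^\sigma(x)$ and $W^\sigma(x)$, and between $V_h^*(x)$ and $W^*(x)$.*

*Proof.* By (4), $W^\sigma\le T_h^\sigma W^\sigma$. Thus $W^\sigma\le V_h^\sigma$ by (3), and $w^\sigma\le q^\sigma$. This gives one direction.

Conversely, let $b=w^\sigma(x,u)<c$. Then $b$ is a negative value of $h$. Choose a shortest path $x=x_0,\dots,x_d$ with $h(x_d)=b$ that uses $u$ at its first step and $\sigma$ afterwards. If $x_s$ and $x_t$ shared a cell, with $1\le s<t\le d$, then $x_t$ would lie in the successor set from which $x_s$ was chosen. We could then delete $x_s,\dots,x_{t-1}$. Hence $d\le N$.

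For every state $y$ we have $\phi_y(t)\le H-\gamma_h(H-t)$, and both $q^\sigma(y,\cdot)$ and $V_h^\sigma(y)$ are at most $h(y)$. Backing up along the path gives
$$q^\sigma(x,u)\le H-\gamma_h^d(H-b)\le H-\gamma_h^N(H-b).$$
By (6), this is less than the next element of $C$ above $b$, which is at most $c$. This proves (7).

Taking $u=\sigma(x)$ gives the statement for $V_h^\sigma$ and $W^\sigma$. The last statement follows because $V_h^*$ and $W^*$ are the pointwise maxima of these functions over $\sigma$. ∎

### 3.2 Problem Formulation

Let $\Pi^*$ be the set of policies supported on $U^*(x)$ at every $x\in S^*$. On $S^*$, put $V^*=\sup_{\pi\in\Pi^*}V^\pi$.

**Definition 4** (twofold objective). A policy $\pi\in\Pi^*$ *solves* the constrained game if
$$V^\pi=V^*\ \text{ on }S^*,\qquad W^\pi=W^*\ \text{ on }\mathcal X\setminus S^*.\tag{8}$$

The objective in [1] averages $V^\pi$ on $S^*$ and $\max_uw^\pi(\cdot,u)$ off $S^*$ over an initial distribution. Since $W^\pi\le\max_uw^\pi\le W^*$, a policy satisfying (8) maximizes that objective for every initial distribution.

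Problem (8) uses only the sign of $h$ and the order of its negative values. This freedom removes any restriction on $\gamma_h$.

**Proposition 2** (rescaling). *Let $\gamma_h\in(0,1)$ be arbitrary, and write $C=\{0=c_0>c_1>\dots>c_s\}$. Put $\tilde h=0$ where $h\ge0$, and $\tilde h=-\gamma_h^{-(N+1)i}$ where $h=c_i$ with $i\ge1$. Then $\tilde h$ satisfies (6). Replacing $h$ by $\tilde h$ preserves $S^*$, $U^*$, $V^*$ and each condition in (8).*

*Proof.* The maximum of $\tilde h$ is zero, so (6) requires $\gamma_h^N|c|>|c'|$ for its consecutive values. This holds because $|c'|/|c|$ is either $0$ or $\gamma_h^{N+1}$.

Next, $\tilde h=\psi(h\wedge0)$ for a strictly increasing function $\psi$ on $C$ with $\psi(0)=0$. Hence the new undiscounted value of any policy is $\psi(W^\pi\wedge0)$. The remaining claims follow. ∎

**Remark 2.** Flattening a safety value on the safe set is a known way to obtain the exact safe set at any discount factor [3], [5], [14]. The geometric spacing above also preserves the undiscounted objective outside $S^*$. Soundness under an assumed bound on the time to failure is likewise known; see [5, Section 7]. In Proposition 1 that bound comes from the number of cells.

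### 3.3 Dual Policy Iteration

**Algorithm 1** (dual policy iteration [1]). The inputs are a task policy $\pi_0$, a safety policy $\sigma_0$ and an integer $n\ge1$. For $m=1,2,\dots$, perform the following steps.

1. *Safety updates.* For $k=n(m-1),\dots,nm-1$, compute $q^{\sigma_k}$ and let $\sigma_{k+1}(x)$ maximize $q^{\sigma_k}(x,\cdot)$.
2. *Certification.* Set $U_m(x)=\{u:q^{\sigma_{nm-1}}(x,u)\ge0\}$ and $S_m=\{x:U_m(x)\ne\emptyset\}$.
3. *Task evaluation.* Compute $V^{\pi_{m-1}}$.
4. *Task update.* For $x\in S_m$, let $\pi_m(\cdot\mid x)$ maximize $J_x(\nu,V^{\pi_{m-1}})$ over $\nu\in\Delta(U_m(x))$. For $x\notin S_m$, let $\pi_m$ play $\sigma_{nm}(x)$.

Li et al. repeat step 1 at the start until the certified set is nonempty. Such extra safety updates do not harm the bounds below.

**Remark 3.** As printed, [1] uses the second expression in (2) for evaluation and the first for improvement. These have to agree. Consider one safe state and reward rows $(1,-1)$, $(-1,1)$ and $(-\frac12,-\frac12)$. Improvement with the first expression always mixes the first two rows equally. Under the second expression this earns $-1$ per step, while the third row earns $-\frac12$. We therefore use the same expression in both steps.

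**Theorem 2** (finite-time convergence of dual policy iteration). *Run Algorithm 1 on a game with $N$ cells, with any initial policies and any tie-breaking. Let $N_0$ be the number of cells not contained in $S^*$, and put*
$$m_0=\left\lceil\frac{N_0+1}{n}\right\rceil,\qquad R=\frac{\sup r-\inf r}{1-\gamma}.$$
*Then $m_0\le\lceil N/n\rceil$, and the following statements hold.*

1. *For every $\gamma_h\in(0,1)$, we have $V_h^{\sigma_k}=V_h^*$ for all $k\ge N-1$.*
2. *Under (6), $S_m\subseteq S_{m+1}\subseteq S^*$ for all $m\ge1$. Every $\pi_m$-path from $S_m$ stays in $S_m$, and so satisfies the constraint forever.*
3. *Under (6), for all $m\ge m_0$, we have $S_m=S^*$ and $U_m=U^*$, and $W^{\pi_m}=W^*$ outside $S^*$.*
4. *Under (6), for all $m\ge m_0$ and $x\in S^*$,*
$$0\le V^*(x)-V^{\pi_m}(x)\le\gamma^{\,m-m_0}R.\tag{9}$$

*For arbitrary $\gamma_h$, statements 2–4 hold for the original game if the algorithm is run with $\tilde h$.*

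*Proof.* For $x\in S^*$ and $u\in U^*(x)$, the set $F(x,u)\subseteq S^*$ contains a cell. Hence $N_0\le N-1$, which bounds $m_0$. Statement 1 is Theorem 1. The final sentence follows from statements 2–4 and Proposition 2. Assume (6) from now on.

First we prove statement 2. Put $\sigma=\sigma_{nm-1}$. By (7),
$$U_m(x)=\{u:w^\sigma(x,u)\ge0\}\subseteq U^*(x),\tag{10}$$
so $S_m\subseteq S^*$. If $u\in U_m(x)$ and $y\in F(x,u)$, then $w^\sigma(y,\sigma(y))=W^\sigma(y)\ge0$, so $y\in S_m$. This proves invariance. The sets $S_m$ increase because $q^{\sigma_k}$ is nondecreasing in $k$.

Next we prove statement 3. By Proposition 1, $\hat V_h^*$ is negative on exactly $N_0<N$ cells. Hence $\lambda_i\ge0$ for some $i\le N_0$. For $k\ge N_0$, (5) and (4) give $V_h^{\sigma_k}\ge V_h^*\wedge0$.

Fix $x$ and let $c=W^*(x)\wedge0$, an element of $C$. Proposition 1 gives $V_h^*(x)\ge c$. Thus $V_h^{\sigma_k}(x)\ge c$, and a second application gives $W^{\sigma_k}(x)\ge c$. Therefore
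$$W^{\sigma_k}\wedge0=W^*\wedge0\qquad\text{for all }k\ge N_0.\tag{11}$$

If $m\ge m_0$, then $nm-1\ge N_0$. So (10) and (11) give $U_m=U^*$ and $S_m=S^*$. A $\pi_m$-path is a $\sigma_{nm}$-path until it first enters $S_m$, and it has $h\ge0$ from then on. Hence
$$W^{\pi_m}\ge W^{\sigma_{nm}}\wedge0=W^*\wedge0.$$
Outside $S^*$ the right side equals $W^*$, which proves statement 3.

It remains to prove statement 4. From iteration $m_0$ on, $\pi_m\in\Pi^*$ and the admissible actions are fixed. The task updates are then the iteration of Hoffman and Karp [15], and the standard argument applies. On bounded functions on $S^*$, define
$$TV(x)=\max_{\nu\in\Delta(U^*(x))}J_x(\nu,V).$$
This is well defined because admissible actions keep the state in $S^*$, and it is a monotone $\gamma$-contraction. It dominates $T^\pi$ for every $\pi\in\Pi^*$, and at its fixed point some such $\pi$ attains the maximum. Its fixed point is therefore $V^*$.

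For $m\ge m_0$ we have $T^{\pi_{m+1}}V^{\pi_m}=TV^{\pi_m}\ge V^{\pi_m}$ on $S^*$. By (3),
$$TV^{\pi_m}\le V^{\pi_{m+1}}\le V^*.$$
The supremum-norm error thus shrinks by a factor $\gamma$ per iteration. At $m_0$ it is at most $R$, which gives (9). ∎

**Remark 4.** Statements 1, 3 and 4 imply the convergence asserted in [1, Theorem 4], for either consistent choice in (2). The factor $\gamma$ in (9) is the classical rate for unconstrained games. The safety constraint adds at most $\lceil N/n\rceil$ outer iterations to that bound.

## 4 Continuous State Spaces

On a continuous state space, Algorithm 1 can fail for every $\gamma_h<1$, for the reason identified in [5].

Take $\mathcal X=[-1,1]$, $\mathcal U=\{0,1\}$, no adversary, $\gamma<\frac12$, $r(x,u)=u$ and $h(x)=1\wedge(3-4x)$. For $x\ge0$ let $f(x,u)=2x\wedge1$. For $x\le0$ let $f(x,0)=x$ and $f(x,1)=-x$. All data are continuous, and $S^*=[-1,0]$.

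At $x=-2^{-t}$, every $\sigma$ has $q^\sigma(x,1)=1-2\gamma_h^{t+1}$, which is nonnegative for large integers $t$. Since $\gamma/(1-\gamma)<1$, every task update selects action $1$ there. Thus every iterate violates the constraint from a state of $S^*$.

We repair this by rounding the safety data pessimistically. This rounding, and its comparison with a slightly perturbed system, are standard in abstraction-based control [16], [17]. Theorem 2 supplies the iteration bound.

Let $(\mathcal X,d)$ be a totally bounded metric space, and let $\mathcal M$ be any game on it. No continuity is assumed.

**Definition 5** (robust and rounded games). For $\varepsilon>0$, the *robust game* $\mathcal M_\varepsilon$ replaces $F$ and $h$ by
$$F_\varepsilon(x,u)=\{z:d(z,y)\le\varepsilon\text{ for some }y\in F(x,u)\},\qquad h_\varepsilon(x)=\inf_{d(z,x)\le\varepsilon}h(z).$$
Partition $\mathcal X$ into $N_\varepsilon$ cells of diameter at most $\varepsilon$. The *rounded game* $\bar{\mathcal M}$ replaces $F(x,u)$ by the union $\bar F(x,u)$ of the cells that meet it, and $h$ by its cellwise infimum $\bar h$. Both games keep $p$, $r$ and $\gamma$. A subscript $\varepsilon$ or a bar marks their associated quantities.

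**Theorem 3** (convergence on metric spaces). *Suppose $S_\varepsilon^*\ne\emptyset$. For any $\gamma_h\in(0,1)$, run Algorithm 1 on $\bar{\mathcal M}$, with $\bar h$ rescaled as in Proposition 2. Then each $\pi_m$ satisfies the constraint of $\mathcal M$ forever from every state of $S_m$. For $m\ge m_\varepsilon=\lceil N_\varepsilon/n\rceil$,*
$$S_\varepsilon^*\subseteq S_m\subseteq S^*,\qquad W^{\pi_m}\ge W_\varepsilon^*\wedge0,$$
*and*
$$V^{\pi_m}\ge V_\varepsilon^*-\gamma^{\,m-m_\varepsilon}R\qquad\text{on }S_\varepsilon^*.$$

*Proof.* We have $F\subseteq\bar F\subseteq F_\varepsilon$ and $h\ge\bar h\ge h_\varepsilon$. Hence $W^\pi\ge\bar W^\pi\ge W_\varepsilon^\pi$ for every $\pi$. It follows that $S_\varepsilon^*\subseteq\bar S^*\subseteq S^*$ and $U_\varepsilon^*(x)\subseteq\bar U^*(x)$.

A policy in $\Pi_\varepsilon^*$ never leaves $S_\varepsilon^*$. It can therefore be changed outside that set to lie in $\bar\Pi^*$ without changing its value on $S_\varepsilon^*$. Thus $\bar V^*\ge V_\varepsilon^*$ on $S_\varepsilon^*$.

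The game $\bar{\mathcal M}$ has $N_\varepsilon$ cells. Applying Theorem 2 to it and using these comparisons gives all the claims. ∎

**Remark 5.** On a bounded subset of $\mathbb R^D$ one can take $N_\varepsilon=O(\varepsilon^{-D})$. The constraint is satisfied exactly. The margin $\varepsilon$ affects only the benchmark with which the policy is compared.

## 5 Lower Bounds

We now show that the bound $N-1$ is optimal and that condition (6) is nearly necessary. All games in this section are finite and deterministic, and $F$ is the true successor set. They therefore lie in the setting of [1].

### 5.1 Environments

Fix $\gamma_h\in(0,1)$, $H\ge0$, $\delta>0$ and integers $1\le K<N$. A *ladder game* has ladder states $y_0,\dots,y_{K-1}$ and a set $Z$ of $N-K$ core states. Put $h(y_0)=-\delta$ and $h=H$ elsewhere. The state $y_0$ is absorbing, and $y_i$ moves to $y_{i-1}$ for $i\ge1$.

Each pair $(z,u)\in Z\times\mathcal U$ has a label $\ell(z,u)\in\{0,\dots,K\}$. Each core state has at least one action with label $K$. The adversary's action set is $Z\cup\{\downarrow\}$. At $(z,u)$, the choice $z'\in Z$ leads to $z'$. The choice $\downarrow$ leads to $y_{\ell(z,u)}$ if $\ell(z,u)<K$, and to $z$ otherwise.

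Thus $S^*=Z$. A policy is safe from a core state exactly when it selects label $K$ at all core states. Put
$$v_i=H-\gamma_h^i(H+\delta).$$
This sequence is strictly increasing, and $\phi_x(v_i)=v_{i+1}$ for $x\ne y_0$.

**Proposition 3** (information in one evaluation). *If $t=\min_{z\in Z}\ell(z,\sigma(z))<K$, then*
$$q^\sigma(z,u)=v_{1+(\ell(z,u)\wedge(t+1))}\qquad\text{for all }z\in Z,\ u\in\mathcal U.\tag{12}$$
*The entries of $q^\sigma$ at ladder states do not depend on the labels.*

*Proof.* Along the ladder, $V_h^\sigma(y_i)=q^\sigma(y_i,u)=v_i$. Write $\phi$ for the common function $\phi_z$, $z\in Z$. The number $\mu=\min_ZV_h^\sigma$ solves $\mu=\phi(\mu\wedge v_t)$. This equation has a unique solution by contraction, and $v_{t+1}$ is a solution. Hence $MV_h^\sigma(z,u)=v_{\ell(z,u)\wedge(t+1)}$. This also holds for label $K$, since $K\ge t+1$. Applying $\phi$ gives (12). ∎

### 5.2 Competing Algorithms

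An *evaluation algorithm* knows the state and action sets, $h$ and $\gamma_h$, but not the dynamics. In each query it chooses a policy $\sigma$ and receives the whole table $q^\sigma$. Its memory and computation are unrestricted. It finally outputs a deterministic policy, and it *succeeds* if that policy is safe from every state of $S^*$. We take $r\equiv0$, so task evaluations give no further information.

The safety iteration of Algorithm 1 is such an algorithm. It obtains $\sigma_{N-1}$ from $N-1$ queries. This policy attains $V_h^*$ by Theorem 1, and under (6) it is successful by (11). On ladder games, a policy attains $V_h^*$ if and only if it is successful. Ladder games with $H=0$ satisfy (6) for every $\gamma_h$.

### 5.3 Results

**Theorem 4** (optimality of the iteration bound). *Fix any $\gamma_h\in(0,1)$, $H\ge0$, $\delta>0$ and $N\ge2$.*

1. *For each $|\mathcal U|\ge2$, a deterministic evaluation algorithm that succeeds on all $N$-state ladder games needs at least $N-\lceil N/|\mathcal U|\rceil$ queries in the worst case. This equals $\lfloor N/2\rfloor$ for two actions and $N-1$ for $N$ actions.*
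2. *Let $s\ge2$ be an integer and $|\mathcal U|=s^{N-1}$. Every randomized evaluation algorithm making fewer than $N-1$ queries succeeds with probability at most $(N-1)/s$ on some $N$-state ladder game with $|\mathcal A|=2$.*

*Proof.* For the first statement, take $|Z|=\lceil N/|\mathcal U|\rceil$ and $K=N-|Z|$. Then $1\le K\le|Z|(|\mathcal U|-1)$. Suppose the algorithm makes at most $K-1$ queries. After padding, call them $\sigma^0,\dots,\sigma^{K-2}$, and call the output $\sigma^{K-1}$.

We assign labels as the algorithm runs. Before round $i$, at most $i$ pairs have labels, all these labels are less than $i$, and every core state has an unlabeled action.

In round $i$, if $\sigma^i$ uses a labeled pair, we assign nothing. Otherwise, since $i<|Z|(|\mathcal U|-1)$, some core state $z$ has two unlabeled actions. We give $(z,\sigma^i(z))$ the label $i$. Both cases preserve the invariant.

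Now $\sigma^i$ uses a label at most $i$, and all labels assigned later will be at least $i+1$. By (12), the answer to $\sigma^i$ is already determined, and we return it. After round $K-1$, we give all remaining pairs the label $K$. The resulting ladder game agrees with every answer. The output uses a label below $K$, so the algorithm fails.

For the second statement, take $Z=\{z\}$ and $K=N-1$. Draw a random chain
$$\mathcal U=B_0\supset B_1\supset\dots\supset B_K,$$
where $B_{i+1}$ is a uniformly random subset of $B_i$ of size $|B_i|/s$. Put $\ell(z,u)=\max\{i:u\in B_i\}$.

Fix the algorithm's random choices. Let $u_0,\dots,u_{K-1}$ be the actions at $z$ in its $K-1$ queries and its output. Let $E_i$ be the event that $u_j\notin B_{j+1}$ for all $j<i$.

We claim that $B_0,\dots,B_i$ determine whether $E_i$ occurs, and determine $u_i$ when it does. This is clear for $i=0$. If it holds for $i$, then $B_0,\dots,B_{i+1}$ determine $E_{i+1}=E_i\cap\{u_i\notin B_{i+1}\}$. On that event the first $i+1$ queries have labels at most $i$. By (12), their answers depend only on $\ell\wedge(i+1)$, which is determined by $B_0,\dots,B_{i+1}$. These answers determine $u_{i+1}$, proving the claim.

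Given $B_0,\dots,B_i$, any fixed action belongs to $B_{i+1}$ with probability at most $1/s$. Hence $\Pr(E_i\setminus E_{i+1})\le1/s$ and $\Pr(E_K)\ge1-K/s$. On $E_K$ the output has label below $K$, and the algorithm fails. Averaging over its random choices, as in Yao's principle [18], gives one game on which it succeeds with probability at most $K/s$. ∎

Theorems 1 and 4 show that, over games with $N$ states and arbitrary finite action sets, the number of safety tables needed to find a policy attaining $V_h^*$ is exactly $N-1$.

**Remark 6.** Algorithm 1 uses $Q_h^\sigma$ only through $q^\sigma=\min_aQ_h^\sigma$. Even if the full table $Q_h^\sigma(x,u,a)$ is revealed, $\lfloor N/2\rfloor-1$ queries remain necessary.

To prove this, let $K=\lfloor N/2\rfloor-1\ge1$. Use states $z,y_0,\dots,y_{2K}$, plus an isolated absorbing state if $N$ is odd, with $h$ as before. Action $u$ at $z$ leads to $y_{2\ell(z,u)}$. The state $y_{2K}$ leads to $z$, and $y_0$ is absorbing. At every other $y_i$ the adversary chooses between $y_{i-1}$ and $z$. Only label $K$ is safe at $z$.

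If $t=\ell(z,\sigma(z))<K$, substitution into the fixed-point equation verifies
$$V_h^\sigma(z)=v_{2t+1},\qquad V_h^\sigma(y_i)=v_{i\wedge(2t+2)}.$$
The full table therefore depends only on $t$ and $\ell\wedge(t+1)$. This is the only property of (12) used in the randomized argument. With $s^K$ actions, fewer than $K$ queries again succeed with probability at most $K/s$ on some game.

For ladder games, condition (6) reads $\gamma_h^N>H/(H+\delta)$. The last result shows that this threshold is sharp up to one unit in the exponent.

**Proposition 4** (near necessity of the discount condition). *Let $N\ge2$ and $\gamma_h^{N-1}\le H/(H+\delta)$. There is an $N$-state game with $h(\mathcal X)=\{-\delta,H\}$ on which every iterate $\pi_m$, $m\ge1$, of Algorithm 1 without rescaling is unsafe from the only state of $S^*$.*

*Proof.* Take the ladder game with $Z=\{z\}$, $K=N-1$ and two actions $u,u'$ with labels $K-1$ and $K$. Give reward $0$ to $u'$ at $z$, and reward $1$ in all other cases.

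If $\sigma(z)=u$, then $q^\sigma(z,u)=v_K$ by (12). If $\sigma(z)=u'$, then $V_h^\sigma(z)=H$ and again $q^\sigma(z,u)=v_K$. The hypothesis says that $v_K\ge0$. Hence $u\in U_m(z)$ for every $m$.

For every $\pi$ we have $V^\pi(y_{K-1})=1/(1-\gamma)\ge V^\pi(z)$. Therefore $Q_{V^\pi}(z,u,a)\ge Q_{V^\pi}(z,u',a)+1$ for every $a$. Each task update selects $u$ with probability one, and the adversary can then drive the state to $y_0$. ∎

## 6 Conclusion

The safety part of dual policy iteration terminates within $N-1$ updates at every discount factor, and no method receiving the same safety tables has a better worst case. Under an explicit discount condition, or after rescaling the constraint, all task iterates are safe on their certified sets. The constraint then adds at most $\lceil N/n\rceil$ outer iterations to the classical convergence bound. A covering number plays the role of $N$ on continuous state spaces. Like [1], the analysis assumes exact policy evaluation. When the full table $Q_h^\sigma$ is available, our upper and lower bounds differ by a factor of about two, and the exact query complexity remains open.

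## References

[1] Z. Li, C. Hu, Y. Wang, Y. Yang, and S. E. Li, "Safe reinforcement learning with dual robustness," arXiv:2309.06835, 2023.

[2] J. F. Fisac, N. F. Lugovoy, V. Rubies-Royo, S. Ghosh, and C. J. Tomlin, "Bridging Hamilton-Jacobi safety analysis and reinforcement learning," in *Proc. ICRA*, 2019.

[3] Y. Yang, Z. Zheng, S. E. Li, W. Xu, J. Liu, X. Zhan, and Y.-Q. Zhang, "Feasible policy iteration for safe reinforcement learning," arXiv:2304.08845.

[4] N. A. Rao, R. Karegoudra Jayanth, B. Eysenbach, and J. Fernández Fisac, "A unified Bellman operator for safety-critical reinforcement learning," arXiv:2610.12420, 2026.

[5] S. Theiler and Y. Kantaros, "Pick two: Soundness, depth, and contraction in learned Hamilton-Jacobi safety values," arXiv:2612.35355, 2026.

[6] Y. Ye, "The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate," *Math. Oper. Res.*, vol. 36, 2011.

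[7] T. D. Hansen, P. B. Miltersen, and U. Zwick, "Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor," *J. ACM*, vol. 60, 2013.

[8] A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano, "Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs," arXiv:2601.23229, 2026.

[9] M. Akian and S. Gaubert, "Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial," arXiv:1310.4953, 2013.

[10] O. Friedmann, "Exponential lower bounds for solving infinitary payoff games and linear programs," Ph.D. thesis, University of Munich, 2011.

[11] H. Zhong and Y. Ye, "Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy," arXiv:2609.40147, 2026.

[12] J. Schmalz and C. Jain, "Algorithms for deciding the safety of states in fully observable non-deterministic problems: Technical report," arXiv:2603.15282, 2026.

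[13] D. E. Knuth, "A generalization of Dijkstra's algorithm," *Inf. Process. Lett.*, vol. 6, 1977.

[14] B. Xue and N. Zhan, "Robust invariant sets computation for discrete-time perturbed nonlinear systems," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[15] A. J. Hoffman and R. M. Karp, "On nonterminating stochastic games," *Management Science*, vol. 12, 1966.

[16] G. Reissig, A. Weber, and M. Rungger, "Feedback refinement relations for the synthesis of symbolic controllers," arXiv:1503.03715, 2015.

[17] J. Liu, "Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties," arXiv:1803.01387, 2018.

[18] A. C.-C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. FOCS*, 1977.
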